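# WHEN WEIGHT SUBTRACTION WORKS: TWO DICHOTOMIES FOR SUBSET SELECTION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Many approximation algorithms for weighted covering problems repeatedly subtract a vector from the weights, collect the elements whose weight reaches zero, and finally discard the redundant ones. In the standard form of this method, known as local ratio, each subtracted vector must give all minimal solutions roughly the same weight. We determine exactly when this form achieves a bounded ratio, for two families of problems.

The first family is constraint deletion over an arbitrary finite constraint language. Here the ratio is bounded if and only if the problem is stepwise $d$-coverable for some $d$, in a weight-independent version of the condition of Gusfield and Pitt. Every other problem in the family contains minimum cut as a special case.

The second family is deleting nodes to destroy all minors, or all subdivisions, of a given family of 2-connected graphs. Here the ratio is bounded if and only if one of the forbidden graphs is a cycle.

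In both families an unbounded ratio grows linearly with the number of elements. We also show that the method cannot beat $k/2$ for network design with even connectivity requirement $k\ge 4$. The lower bounds use no complexity assumption and allow unlimited computation in choosing the vectors.

## 1. Introduction

Weight subtraction was introduced by Bar-Yehuda and Even [BE] for the node cover problem. Gusfield and Pitt [GP] asked what combinatorial structure makes it succeed, and to which other problems it can be exported. They gave a sufficient condition, stepwise $d$-coverability, under which it achieves a factor of $d$.

The method was later strengthened by deleting redundant elements in reverse order. With this addition it handles problems that are not stepwise coverable, such as Steiner forest [GW] and feedback node set [BBF]. Bar-Yehuda [B] and Bertsimas and Teo [BT] put it in a general form, as local ratio and as a primal-dual scheme respectively, and the two forms are equivalent [BR]. These frameworks reduce the design of an algorithm to finding suitable vectors to subtract. They do not say when such vectors exist.

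The goal of this paper is to settle that question for two families that include many of the known applications. We proceed in three steps.

First, we describe the obstruction to the method. It is a random minimal solution that uses every element much more often than some other random solution does.

Second, we consider all problems of deleting constraints from a finite language so that the remaining ones can be satisfied. These include node cover, set cover of bounded frequency, minimum cost 2-SAT [GP92], and every minimum cost constraint satisfaction problem over a finite language. In this family the condition of Gusfield and Pitt turns out to be necessary as well as sufficient, and a finite test decides whether it holds.

Third, we consider node deletion problems with 2-connected forbidden minors or subdivisions. Here the method extends from feedback node set to every class of graphs with bounded cycle length, and no further. In particular, it fails for cactus, outerplanar and planar graphs, and for treewidth at most $\eta$ whenever $\eta\ge2$. An appendix treats network design.

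The closest earlier work on the limits of the method is by Borodin, Cashman and Magen [BCM]. They proved lower bounds for individual problems, including set cover and Steiner tree, in a different model. Other recent work [DHL], [KZ] asks which minimum cost constraint problems have a constant factor approximation by any method. Our dividing line is different from that one, since minimum cut can be solved exactly. Section 2.2 states which algorithms our lower bounds cover.

### 1.1. Definitions

An instance of a *subset selection problem* consists of a finite set $S$ of elements and a family of subsets called *solutions*. The set $S$ is a solution, and so is every superset of a solution. Given weights $w\ge0$, we seek a solution of least weight. For any vector $\delta$ we write $\delta(X)=\sum_{e\in X}\delta(e)$.

If $Z$ is not a solution, the *residual instance* at $Z$ has elements $S-Z$. Its solutions are the sets $X$ for which $X\cup Z$ is a solution.

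**Definition:** An instance is *stepwise $d$-coverable* if, for every non-solution $Z$, there are at most $d$ sets, none contained in $Z$, such that every solution contains one of them.

Gusfield and Pitt require this only of optimal solutions, but in their applications it holds for all solutions.

Call a minimal set that meets every solution a *conflict*. An instance is stepwise $d$-coverable exactly when all its conflicts have at most $d$ elements. In one direction, $S-Z$ contains a conflict, and its singletons are the required sets. In the other, let $C$ be a conflict, take $Z=S-C$, and choose an element of $C$ from each of the sets. The chosen elements meet every solution, so they are all of $C$.

**Definition:** A vector $\delta\ge0$ is *$r$-effective* if
$$0<\delta(H)\le r\,\delta(I)$$
for every minimal solution $H$ and every solution $I$. The *subtraction ratio* of an instance is the infimum of those $r\ge1$ for which every residual instance has an $r$-effective vector. For a problem, $\rho(n)$ is the supremum of the subtraction ratios of its instances with at most $n$ elements.

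The indicator vector of a conflict $C$ is $|C|$-effective. Hence $\rho(n)\le n$ always, and $\rho(n)\le d$ for a stepwise $d$-coverable problem.

## 2. The Heuristic and Its Obstruction

The following is the standard method [B], [BT].

**Algorithm W**

```
0)  Set t <- w. Let Z be a list of the elements of weight zero.

1)  IF Z is a solution THEN GO TO step 3).

2)  Choose an r-effective vector for the residual instance at Z.
    Subtract from t the largest multiple of it that keeps t >= 0.
    Append to Z the elements whose t value has just become zero.
    GO TO step 1).

3)  Set H <- Z. Examine the elements of Z from last to first,
    deleting each from H if H remains a solution. Output H.
```

Suppose the $j$th execution of step 2 starts with the set $Z_j$ and subtracts $\varepsilon_j\delta_j$. Because of the order of deletion, $H-Z_j$ is a minimal solution of the residual instance at $Z_j$. Therefore, for any solution $I$,
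$$w(H)=\sum_j\varepsilon_j\delta_j(H)\le r\sum_j\varepsilon_j\delta_j(I)\le r\,w(I).$$

### 2.1. When is there nothing to subtract?

**Lemma 1:** Suppose the empty set is not a solution, and let $r\ge1$. There is no $r$-effective vector if and only if there are a number $R>r$, a random minimal solution $H$, and a random solution $I$ such that
$$\Pr[e\in H]\ge R\,\Pr[e\in I]\quad\text{for every element } e.$$

**Proof:** Given such $H$ and $I$, an $r$-effective vector would satisfy
$$\mathbb E\,\delta(H)\ge R\,\mathbb E\,\delta(I)>r\,\mathbb E\,\delta(I),$$
which is impossible.

Conversely, suppose there is no $r$-effective vector, and let $S'$ be the union of the minimal solutions. Every probability vector $\delta$ on $S'$ is positive on some minimal solution. Since $\delta$ is not $r$-effective, some pair of minimal solutions has $\delta(H)-r\delta(I)>0$. By the minimax theorem, there is a random pair with $\Pr[e\in H]>r\Pr[e\in I]$ for all $e\in S'$. Both probabilities vanish outside $S'$, so a number $R$ slightly larger than $r$ will do. □

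This is ordinary duality. A parallel condition for packing problems, called local pooling, is used to analyze greedy scheduling [DW], [JLS].

### 2.2. What the lower bounds cover

A large subtraction ratio rules out algorithm W however its vectors are chosen, even with full knowledge of the weights. It also bounds the true performance of heuristics that come with no certificate.

**Lemma 2:** Fix an instance, and a vector $\delta\ge0$ that is positive on some minimal solution. Suppose a deterministic algorithm first subtracts the largest possible multiple of $\delta$, and afterwards uses only the reduced weights. If it is an $r$-approximation for all positive weights, then $\delta$ is $r$-effective.

**Proof:** Let $H$ be a minimal solution. Let $w$ be 1 on $H$ and larger than $r|H|$ elsewhere. On input $w$ the algorithm must output $H$. The input $w+N\delta$ leads to the same reduced weights, and hence to the same output. So
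$$w(H)+N\delta(H)\le r\,[w(I)+N\delta(I)]$$
for every solution $I$. Letting $N$ grow gives $\delta(H)\le r\delta(I)$. Since $\delta$ is positive on one minimal solution, it is then positive on all of them. □

We prove nothing about algorithms that both choose their vectors from the weights and certify them only against their own output. Nor do we treat the general stack model of [BCM]. This restriction matters. For example, node deletion to a cactus has a constant factor primal-dual algorithm [FJP], and this result was extended to bond covers in [KLT]. Theorem 2 below shows that those algorithms had to go outside the standard scheme.

## 3. Constraint Deletion Problems

A *language* $\Gamma$ is a finite list of nonempty relations on a finite set $D$, each marked *hard* or *soft*. A relation may be listed with both marks. A *constraint* applies one of the relations to a tuple of variables, not necessarily distinct.

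An instance is a list of constraints whose hard members can be satisfied together. Its elements are the soft constraints. A set of them is a solution if the other constraints can be satisfied together.

Node cover has the hard relation $x\vee y$ and the soft relation $x=0$. More generally, a cost for assigning value $a$ to variable $x$ is the weight of a soft constraint $x\ne a$.

A *polymorphism* is an operation on $D$ which, applied coordinatewise to tuples of any relation of $\Gamma$, gives a tuple of that relation. If a unary polymorphism is not a permutation, we can restrict $D$ and all relations to its image. This does not change which sets of constraints are satisfiable. We therefore assume that all unary polymorphisms are permutations. An operation $f$ is *idempotent* if $f(x,\dots,x)=x$.

**Definition:** A relation $Q\subseteq D^k$ of $\Gamma$ is *absorbing* if some idempotent polymorphism of arity at least two gives a tuple of $Q$ whenever at most one of its argument tuples lies outside $Q$.

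**Definition:** A *slot* of $Q$ is a triple $(p,q,s)$ with $p,s\in Q$ and $q\in D^k$. A ternary operation $g$ *respects* the slot if $g(p,q,s)\in Q$. For a set $A$ of slots, the undirected graph $G_A$ has the idempotent binary polymorphisms as its nodes. It has an edge between
$$g(x,x,y)\quad\text{and}\quad g(x,y,y)$$
for each idempotent ternary polymorphism $g$ that respects every slot in $A$. We write $G_Q$ for the graph obtained from all the slots of $Q$.

**Theorem 1:** For every language $\Gamma$, reduced as above, the following are equivalent.

(a) The ratio $\rho(n)$ is bounded.

(b) For some $d$, every instance is stepwise $d$-coverable.

(c) Every soft relation is absorbing.

(d) For every soft relation $Q$, the two projections $x$ and $y$ are connected in $G_Q$.

If they fail, then $\rho(n)=\Theta(n)$, and undirected minimum $s$-$t$ cut is a special case of the problem.

Condition (d) is a finite test on $\Gamma$. We already know that (b) implies (a). The next two sections prove the rest.

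### 3.1. When the test succeeds

We use the following published result on absorption.

**Proposition ([KKMM], [BB]):** Consider a finite structure with finitely many relations, including all singletons. Let $Q$ be a nonempty subset of its domain $B$ that is preserved by all polymorphisms. Join $g(x,x,y)$ to $g(x,y,y)$ for every ternary polymorphism with $g(Q,B,Q)\subseteq Q$. If this undirected graph connects the two projections, then some polymorphism returns a member of $Q$ whenever at most one argument is outside $Q$.

In the terminology of those papers, a connecting path, padded with loops, is a chain of Jónsson absorbing terms. Kazda, Kozik, McKenzie and Moore show that such a chain can be made directed. Barto and Bulín show that it then implies absorption for finitely related algebras.

**Proof that (d) implies (c):** For $Q\subseteq D^k$, apply the proposition with $B=D^k$. Use the relations of $\Gamma$ and the singletons of $D$, applied to first coordinates. Add the binary relations "coordinate $i$ of the first tuple equals coordinate $j$ of the second", and the singletons of $B$.

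The binary relations force every polymorphism to apply one and the same operation in each coordinate. So the polymorphisms of this structure are exactly the idempotent polymorphisms of $\Gamma$, and the graph in the proposition is $G_Q$. □

**Proof that (c) implies (b):** A conflict is a minimal set of soft constraints that cannot be satisfied together with the hard ones. Let $f$, of arity $m_Q$, witness that $Q$ is absorbing.

Suppose a conflict contains $m_Q$ constraints with relation $Q$. For each of these, take an assignment that satisfies the hard constraints and the rest of the conflict. Applying $f$ to these assignments satisfies the hard constraints and the entire conflict, a contradiction. Hence every conflict has at most $\sum_Q(m_Q-1)$ elements. □

A conflict can be found with one satisfiability test per soft constraint. So in this case algorithm W runs in polynomial time whenever satisfiability can be tested in polynomial time.

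### 3.2. When the test fails

Suppose now that the projections are not connected in $G_Q$, for some soft relation $Q$.

**Lemma 3:** There are a set $A$ of slots, a slot $\sigma\in A$, and an idempotent ternary polymorphism $g$ with two properties. First, $g$ respects every slot of $A$ except possibly $\sigma$. Second, the operations $\alpha=g(x,x,y)$ and $\beta=g(x,y,y)$ lie in different components of $G_A$.

**Proof:** Let $A$ be a minimal set of slots for which $G_A$ separates the projections. It is nonempty, because the middle ternary projection joins them in $G_\emptyset$. Choose any $\sigma\in A$. The projections are connected in $G_{A-\sigma}$, so some edge of that graph joins two components of $G_A$. Let $g$ define this edge. □

Let $N$ be an undirected network with disjoint sets of source and sink nodes. We build an instance whose variables hold the tables of polymorphisms.

1. Take variables $z_a$ for $a\in D$. For each relation $R$ of $\Gamma$ and each tuple $p\in R$, impose $R(z_{p_1},z_{p_2},\dots)$.

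2. Place a new *middle node* on each edge of $N$. Give every node $v$, old or new, variables $v[a,b]$ for $a,b\in D$, with $v[a,a]$ identified with $z_a$. At a source, identify $v[a,b]$ with $z_{\alpha(a,b)}$. At a sink, identify it with $z_{\beta(a,b)}$.

3. For each edge of $N$, with middle node $m$, and for each of its ends $v$, add a *link* from $v$ to $m$. The link has variables $u[a,b,c]$, where $u[a,a,b]$ is identified with $v[a,b]$, and $u[a,b,b]$ with $m[a,b]$.

4. In each link, for each relation $R$ and all $p,q,s\in R$, impose $R$ on the tuple $(u[p_i,q_i,s_i])_i$. For each slot $(p,q,s)\in A$, impose $Q$ on the tuple $(u[p_i,q_i,s_i])_i$.

The constraint belonging to the slot $\sigma$ is the *toll* of the link. The size of the instance is linear in the size of $N$.

Let $U$ be a set of nodes of $N$ containing every source and no sink. For each edge between a node $v\in U$ and a node outside $U$, take the toll of the link from $v$. Call the resulting set $X_U$.

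**Lemma 4:** Every set $X_U$ is a solution. Conversely, a solution consisting only of tolls contains a toll on every path from a source to a sink.

**Proof:** Set $z_a=a$. Give the table $\alpha$ to the nodes of $U$, and to the middle nodes of edges inside $U$. Give the table $\beta$ to all other nodes.

A link whose two ends have the same table $\gamma$ receives the table $\gamma(x,z)$, regarded as a function of $x,y,z$. This is a polymorphism that respects every slot. Every other link runs from $\alpha$ to $\beta$ and has its toll in $X_U$. It receives the table $g$. All constraints outside $X_U$ are now satisfied.

For the converse, take an assignment that violates only tolls. The values of the variables $z_a$ define a unary polymorphism, which is a permutation. Its inverse is one of its powers, and so is also a polymorphism. After applying the inverse to the whole assignment, we have $z_a=a$.

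Every link now holds an idempotent ternary polymorphism. If its toll is satisfied, the tables at its two ends are equal or adjacent in $G_A$. A source-sink path with all its tolls satisfied would therefore connect $\alpha$ to $\beta$ in $G_A$, contrary to lemma 3. □

**Completion of the proof of theorem 1:** Give both tolls of each edge a weight equal to the capacity of the edge, and give all other soft constraints a prohibitive weight. By lemma 4, the optimal weight is the capacity of a minimum cut.

For the lower bound, let $N$ have layers $0,1,\dots,L$, where $L\ge2$. Each layer has two nodes, and all four edges are present between consecutive layers. Layer 0 consists of the sources, and layer $L$ of the sinks. Call a toll *forward* if its link starts at the end of its edge in the lower layer.

Choose $i$ uniformly from $0,\dots,L-1$, let $U$ consist of layers $0,\dots,i$, and set $I=X_U$. Each forward toll lies in $I$ with probability $1/L$. No other element ever lies in $I$.

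Next let $U'$ consist of layer 0 and one uniformly random node from each of layers $1,\dots,L-1$, chosen independently. Set $H=X_{U'}$. Each forward toll lies in $H$ with probability at least $1/4$.

Every node of $U'$ can reach a source within $U'$, and every other node can reach a sink outside $U'$. So each toll of $H$ is the only toll of $H$ on some source-sink path. By lemma 4, $H$ is a minimal solution.

By lemma 1, the subtraction ratio is at least $L/4$. The instance has $O(L)$ elements, so $\rho(n)=\Theta(n)$ and (a) fails. □

### 3.3. Specializations

For node cover and minimum cost 2-SAT, the majority operation shows that the soft relations are absorbing. When every relation is soft, condition (b) says that every unsatisfiable instance has an unsatisfiable part of bounded size. This property is known as finite duality, and its algebraic description is due to Larose, Loten and Tardif [LLT].

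Consider minimum cost problems on two values, where the soft relations are $x=0$ and $x=1$. Unless P = NP, a constant factor approximation requires a polymorphism that returns $a$ whenever all but one of its arguments equal $a$ [DHL, Theorem 1.2]. Such an operation gives condition (c). So on two values, assuming P $\ne$ NP, subtraction achieves a bounded ratio whenever any polynomial algorithm does.

On three values this is false. Take the hard relation $|x-y|\le1$ on $\{0,1,2\}$, with arbitrary costs on values. The problem can be solved by a minimum cut computation. However, a path whose ends should take the values 0 and 2, and whose inner variables should avoid 1, gives conflicts of unbounded size. By theorem 1, its subtraction ratio is $\Theta(n)$.

## 4. Node Deletion Problems

Let $\mathcal F$ be a fixed nonempty family of 2-connected simple graphs, finite or infinite. Call a graph *allowed* if it contains no subdivision of a member of $\mathcal F$. In the node deletion problem, the elements are the nodes of a graph $G$, and $X$ is a solution if $G-X$ is allowed.

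Subgraphs of allowed graphs are allowed, and subdivisions of disallowed graphs are disallowed. A graph is allowed exactly when all its blocks are.

Forbidden minors are a special case. Replace $\mathcal F$ by the family of all 2-connected graphs that have a minor in $\mathcal F$. The new family contains a cycle exactly when the old one does.

**Theorem 2:** If some member of $\mathcal F$ is a cycle, then $\rho(n)$ is bounded, and algorithm W gives a constant factor approximation in polynomial time. Otherwise $\rho(n)=\Theta(n)$.

### 4.1. When a cycle is forbidden

Suppose $\mathcal F$ contains the cycle of length $t+1$, where $t\ge2$. Call a cycle *short* if its length is at most $t$, and *long* otherwise. All long cycles are disallowed.

We use two classical facts.

- A 2-connected graph containing a path of length $p$ has a cycle of length at least $\sqrt{2p}$ [Dir]. So in a 2-connected graph without long cycles, every path has at most $\ell=t^2$ nodes.
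- A class of graphs with bounded path length has no infinite antichain under the subgraph relation [Din].

Minimal disallowed graphs are 2-connected, so only finitely many of them have no long cycle. Choose $c\ge t^3$ at least as large as the number of nodes of each of these.

A residual instance is again a node deletion instance. It therefore suffices to find an effective vector for an arbitrary disallowed graph $G$. If $G$ has a disallowed subgraph on at most $c$ nodes, the indicator vector of those nodes is $c$-effective.

Assume from now on that it has none. Then every long cycle of $G$ has more than $c$ nodes, and the solutions are exactly the sets that meet all long cycles.

**Definition:** Relate two edges if they lie on a common short cycle, and take the equivalence relation this generates. The subgraphs formed by its classes are the *clusters*.

**Lemma 5:** A cycle is short if and only if its edges lie in one cluster. Every path in a cluster has at most $\ell$ nodes.

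**Proof:** A cluster with more than one edge can be built by adding short cycles one at a time, each sharing an edge with the preceding union $K$. Every such union is 2-connected.

Suppose $K$ has no long cycle, and add a short cycle $C$. A new cycle of $K\cup C$ consists of at most $t$ edges of $C$ and at most $t$ paths in $K$. It therefore has at most $t\ell\le c$ nodes, and so it is short. Both statements follow by induction. □

Form the bipartite incidence graph between nodes and clusters, and take its largest subgraph of minimum degree at least two. Call the clusters in this subgraph *active*, and the nodes in it *joints*. By maximality, every node that lies in two active clusters is a joint.

A *segment* of a path or of a long cycle is a maximal subpath whose edges lie in one cluster. A long cycle has at least two segments. Their clusters and their end nodes form an incidence subgraph of minimum degree at least two. Hence every segment of a long cycle lies in an active cluster and runs between two joints. In particular, active clusters exist.

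In each active cluster $K$, choose a minimal tree $T_K$ connecting its joints. Let $G'$ be the union of these trees. The leaves of each tree are joints, and each joint lies in at least two trees. So $G'$ has minimum degree at least two. No cycle of $G'$ lies in one cluster, so all its cycles are long.

Call a component of the subgraph induced by the nodes of degree two in $G'$ a *thread*. A thread is either a path, or a cycle that forms a whole component of $G'$.

**Lemma 6:** A minimal solution $H$ contains at most $4\ell$ nodes of any thread.

**Proof:** Regard the thread as a path, omitting one edge if it is a cycle. Call a segment of this path *inner* if it is neither the first nor the last.

Consider an inner segment, lying in a cluster $K$. Its nodes have no further edges in $T_K$, so the segment is all of $T_K$. A joint in its interior would have degree at least three in $G'$. Thus $K$ has exactly two joints, the ends of the segment, and each lies in exactly two active clusters.

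It follows that a long cycle with a segment in one inner cluster passes through all the inner clusters. It does so exactly once each, from one joint to the other.

Suppose $H$ has more than $4\ell$ nodes on the thread. Then it has two nodes $x$ and $y$ that lie in neither the first nor the last segment, and that share no segment. The active clusters containing $x$ are those of its one or two segments, and none of them contains $y$.

By minimality there are long cycles $C_x$ and $C_y$ that meet $H$ only in $x$ and only in $y$, respectively. Both pass through all the inner clusters. In the active clusters containing $x$, replace the segments of $C_x$ by those of $C_y$.

The new segments avoid $H$, and their interior nodes lie in no other active cluster. The result is therefore a cycle avoiding $H$. It uses more than one cluster, so it is long. This contradicts the fact that $H$ is a solution. □

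**Proof of the first part of theorem 2:** If some component of $G'$ is a cycle, every solution meets it. By lemma 6, its indicator vector is $4\ell$-effective.

Otherwise set $\delta(v)=\deg_{G'}(v)-1$ on $G'$, and $\delta(v)=0$ elsewhere. Suppressing the nodes of degree two in $G'$ leaves a multigraph with $b>0$ nodes and $m\ge3b/2$ edges. For every solution $I$, the graph $G'-I$ is a forest. Counting its edges gives
$$\delta(I)\ge|E(G')|-|V(G')|=m-b\ge m/3.$$

The nodes of degree at least three have total weight at most $2m$, and there are at most $m$ threads. By lemma 6, every minimal solution $H$ satisfies
$$\delta(H)\le 2m+4\ell m.$$

Hence $\delta$ is $(12\ell+6)$-effective, and $\rho(n)\le\max\{c,\,12t^2+6\}$.

For fixed $\mathcal F$, the small subgraphs, the clusters and the trees can all be found in polynomial time. The same construction tests solutions, since a graph is allowed exactly when it has no small disallowed subgraph and no active cluster. □

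### 4.2. When all cycles are allowed

Suppose no member of $\mathcal F$ is a cycle. Write $G^\circ$ for the graph obtained from $G$ by placing one new node, its *midpoint*, on every edge. Call $G$ *good* if $G^\circ$ is allowed, and *bad* otherwise.

Subgraphs of good graphs are good, subdivisions of bad graphs are bad, and a graph is good exactly when its blocks are. All forests and cycles are good, and the members of $\mathcal F$ are bad.

**Definition:** A *bead* is a good graph with two distinct terminals that are joined by a path. For $n\ge3$, its *$n$-ring* consists of $n$ disjoint copies in cyclic order, with a new edge from the second terminal of each copy to the first terminal of the next. A bead is *heavy* if one of its rings is bad.

**Lemma 7:** There are a heavy bead $B$ and a set $N$ of its edges such that deleting all of $N$ separates the terminals, while for each $e\in N$ the graph $B-e$ is a bead that is not heavy.

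**Proof:** Take a minimal bad graph $J$, which is 2-connected. Delete one edge and use its ends as terminals. The result is a bead whose rings contain subdivisions of $J$. So heavy beads exist.

Let $B$ be a heavy bead with the fewest edges. Let $N$ consist of the edges whose individual deletion leaves the terminals connected. For $e\in N$, the graph $B-e$ is a smaller bead, and so it is not heavy.

Suppose some path between the terminals avoided $N$. All its edges would be bridges of $B$. Each ring would then have one block that is a cycle around the ring, and its other blocks would be blocks of copies of $B$. Every ring would be good, a contradiction. □

**Proof of the second part of theorem 2:** Take $B$ and $N$ from lemma 7, and suppose the $n_0$-ring of $B$ is bad. For $n>n_0$, let $G$ be its $n$-ring, and consider the instance $G^\circ$. Deleting a midpoint from $G^\circ$ corresponds to deleting an edge from $G$.

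Choose one copy of $B$ uniformly, and let $I$ consist of the midpoints of its edges in $N$. After these edges are deleted, no cycle goes around the ring. All remaining blocks are good, so $I$ is a solution. Each copy of a midpoint of $N$ lies in $I$ with probability $1/n$, and no other node ever does.

For $e\in N$, the $n$ copies of the midpoint of $e$ form a solution, because $B-e$ is not heavy. Let $H_e$ be a minimal solution contained in this set.

The set $H_e$ leaves fewer than $n_0$ copies of $B$ intact. Otherwise $n_0$ intact copies, together with paths between the terminals of all the other copies, would form a subdivision of the $n_0$-ring. Hence $|H_e|>n-n_0$. In particular, the empty set is not a solution.

Choose $e$ uniformly from $N$, and let $H$ be a uniformly random rotation of $H_e$ around the ring. Each copy of a midpoint of $N$ lies in $H$ with probability at least
$$\frac{n-n_0}{n\,|N|}.$$

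By lemma 1, the subtraction ratio is at least $(n-n_0)/|N|$. The graph $G^\circ$ has $O(n)$ nodes, and the theorem follows. □

In summary, subtraction fails in both families for the same reason. A long structure can be broken cheaply at any one place, or it can be repaired all along its length with the same elements. No vector can price both kinds of solution alike. When this situation cannot arise, a bounded ratio is obtained from the small conflicts of Gusfield and Pitt, together with degree weights in the case of node deletion. The classification remains open for forbidden graphs that are not 2-connected, and for the stack model of [BCM].

## 5. Appendix: A lower bound for network design

In survivable network design we buy edges so that given pairs of nodes are joined by prescribed numbers of edge-disjoint paths. Let $k$ be the largest requirement. Rounding a linear program gives a factor of two [J]. A primal-dual algorithm that works in $k$ separate phases gives $O(\log k)$ [G+]. A single run of algorithm W cannot match either bound, even for one pair of nodes.

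**Theorem 3:** For every even $k\ge4$, the problem of buying $k$ edge-disjoint $s$-$t$ paths in an undirected multigraph has an instance with subtraction ratio at least $k/2$.

**Proof:** Let $k=2m$. Join $s$ to nodes $a_1,\dots,a_k$, and join $t$ to nodes $b_1,\dots,b_k$. Place $k$ parallel edges between each $a_i$ and each $b_j$.

Consider the residual instance in which the edges at $s$ and $t$ have already been bought. A set of edges is a solution exactly when it carries a flow with unit capacities, unit supply at every $a_i$, and unit demand at every $b_j$. A perfect matching is a solution with $2m$ edges.

We build a second solution as follows.

- Join each of $a_1,\dots,a_m$ to $b_1$ by one edge.
- For $1\le i\le m$, take $m-1$ edges between $b_i$ and $a_{m+i}$.
- For $1\le i<m$, take $m$ edges between $a_{m+i}$ and $b_{i+1}$.
- Join $a_{2m}$ to each of $b_{m+1},\dots,b_{2m}$ by one edge.

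These bundles of parallel edges form a tree, so the net flow through each is forced. In every bundle it equals the number of edges taken. Hence this is a minimal solution, and it has $2m^2$ edges.

The symmetries of the residual instance are transitive on its edges. Apply a uniformly random symmetry to each of the two solutions. Lemma 1 then applies with $R=m$. □
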